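# STABLE APPROXIMATION OF THE LASSO IN TOTAL VARIATION: THE SHARP SPARSITY THRESHOLD FOR PARETO-TYPE ERRORS AND BOUNDED, WELL-CONDITIONED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distribution of the LASSO in the fixed design model

$$Y=X\beta+\xi,\qquad X\in\mathbb R^{n\times p},$$

when the errors have infinite variance. They are i.i.d. and centered, and their density in each tail is a positive multiple of $|x|^{-1-\alpha}(1+O(|x|^{-\rho}))$, where $1<\alpha<2$ and $0<\rho\ne2-\alpha$. Put $r=\min(\rho,2-\alpha)$.

We compare the law of the entire estimate, in total variation, with its law under exactly stable errors. For every design of rank $d$ and maximal leverage $h$, the distance is at most $C\sqrt d\,h^{r/\alpha}$.

We then allow $\log p$ to grow like a small power of $n$. For bounded designs with restricted eigenvalue bounds, and tuning constants above the noise level, the distance tends to zero whenever the sparsity satisfies

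$$s=o\big(n^{2r/(\alpha+2r)}\big).$$

This range is exact in the worst case, provided the remainder in the characteristic function of the errors has exact order $|t|^{\alpha+r}$. For symmetric Pareto errors the threshold is $n^{(4-2\alpha)/(4-\alpha)}$.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\xi,\ \mu$ | errors and their common law |
| $\eta,\ \nu,\ q$ | stable errors, their law and its density |
| $\mu_b,\ \nu_b$ | $\mu,\nu$ conditioned on $[-b,b]$ |
| $\hat\mu,\ \hat\nu$ | characteristic functions |
| $r,\ \theta$ | $\min(\rho,2-\alpha)$ and $2r/(\alpha+2r)$ |
| $X_j,\ X_T$ | column $j$ of $X$; the columns indexed by $T$ |
| $h$ | largest diagonal entry of the projection onto the column space |
| $\hat\beta(e)$ | LASSO solution for the response $X\beta+e$ |
| $\ell$ | $\log(3np)$ |
| $\mathrm{TV}$ | total variation distance between laws |
| $c,\ C$ | positive constants depending only on $\mu$ and $\rho$ |

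## 1. INTRODUCTION

In the linear model $Y=X\beta+\xi$, an error bound tells us how far the LASSO can be from $\beta$. Questions about which regressors it selects, or how its coefficients fluctuate, require its distribution. For fixed $p$ and finite variance, Knight and Fu [13] found the limit law. For errors with only a moment of order $\alpha\in(1,2)$, Chatterjee and Lahiri [8] found almost sure rates.

Our starting point is the dissertation [1], which treats regularly varying errors. Its Theorem 3.4.4 gives a stable limit law for fixed $p$, uniformly over a class of designs. Its Theorem 4.2.1 lets $p$ increase, but concludes only with a bound on $\|\hat\beta-\beta\|_1$. Both assume a majorizing measure condition. Section 5 of [1] specializes to symmetric Pareto errors and leaves open the limit law for increasing $p$.

We replace the error bound by an approximation of the whole law in total variation, and we find how large the sparsity may be. No majorizing measure, irrepresentability or minimal signal condition is used. **Theorem 3.3.1 and its converse, Corollary 4.2.1, are the main results.** They concern Pareto-type errors and bounded, well-conditioned designs. Theorem 2.3.2 covers arbitrary designs of moderate rank.

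The closest probabilistic work is by Li, Xu and Yang [15]. They prove the stable CLT in total variation, at the rate $n^{-r/\alpha}$, for i.i.d. sums in fixed dimension. Their tail condition is weaker than ours. The entropy bounds in [9] also concern fixed dimension. For projections of growing rank with a Gaussian limit, see Bubeck and Ganguly [7].

On the statistical side, [4] gives error bounds for the square root LASSO in an infinite variance case, [11] studies selection by the LASSO under stable errors, and [2] studies risk for random designs with $p$ proportional to $n$. We know of no earlier stable approximation in total variation with a sharp dependence on dimension, for the LASSO or for least squares.

### 1.1 Stable Distributions and Pareto-Type Tails

Except in Section 5, we assume the following.

**(E)** The $\xi_i$ are i.i.d. with mean zero. Outside a bounded interval their law has a density $f$, and

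$$f(\pm x)=c_\pm x^{-1-\alpha}\big(1+O(x^{-\rho})\big)\qquad(x\to\infty),$$

where $1<\alpha<2$, $c_\pm>0$ and $0<\rho\ne2-\alpha$.

Symmetric Pareto and Student laws of index $\alpha$ satisfy (E) with $r=2-\alpha$.

Let $\eta_i$ be i.i.d. from the centered stable law $\nu$ with Lévy density $c_\pm|x|^{-1-\alpha}$. Its density $q$ is continuous and positive, and $q(\pm x)=c_\pm x^{-1-\alpha}(1+O(x^{-\alpha}))$ [18, Remark 14.18]. Replacing $\rho$ by $\min(\rho,1)$ does not change $r$. We may therefore fix $x_0\ge1$ such that

$$q(x)\asymp(1+|x|)^{-1-\alpha}\ \text{ on }\mathbb R,\qquad f\ge q/2,\quad |f-q|\le C|x|^{-1-\alpha-\rho}\ \text{ for }|x|\ge x_0.\tag{1.1}$$

Fix also $b_0\ge4x_0$ such that $\mu$ and $\nu$ both give $[-b_0,b_0]$ mass at least $1/2$.

### 1.2 The Centered and Scaled Objective

For $\lambda>0$, let $\hat\beta(e)$ be the minimizer of least Euclidean norm of

$$\|X\beta+e-Xu\|^2+2\lambda\|u\|_1 .$$

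It depends on $e$ only through $X^Te$. The vector $n^{1-1/\alpha}(\hat\beta(e)-\beta)$ minimizes

$$\Big\langle u,\frac{X^TX}{n}u\Big\rangle-2\langle u,Z\rangle+\frac{2\lambda}{n^{1/\alpha}}\Big(\|u+n^{1-1/\alpha}\beta\|_1-\|n^{1-1/\alpha}\beta\|_1\Big),\qquad Z=\frac{X^Te}{n^{1/\alpha}}.$$

For $e=\eta$, the cross term $Z$ is exactly stable. Thus $\hat\beta(\eta)$ is the analogue, in varying dimension, of the limiting arg min in [1]. Total variation is unaffected by centering and scaling, so we study

$$D=\mathrm{TV}\big(\hat\beta(\xi),\hat\beta(\eta)\big).$$

**Remark 1.2.1.** In [1] the Gram matrix is divided by $b_n^2$, where $b_n$ is the stable norming. Under the moment condition (P1) there, every column has norm $o(b_n)$, so this normalized matrix degenerates. We divide by $n$ instead. With that change, the rate in its Theorem 4.2.1 is $\lambda/n$ for bounded sparsity.

### 1.3 Optimality Conditions

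Write $R(e)=X\beta+e-X\hat\beta(e)$, and set

$$\Gamma(e)=X^TR(e),\qquad A(e)=\{j:|\Gamma_j(e)|=\lambda\}.$$

We use the following standard facts [20]. A vector $u$ is a solution if and only if $X^T(X\beta+e-Xu)\in\lambda\,\partial\|u\|_1$. All solutions have the same residual and are supported in $A(e)$. The residual is the projection of $X\beta+e$ onto $\{y:\|X^Ty\|_\infty\le\lambda\}$, so $R$ is Lipschitz.

If $A=A(e)$ and $\Pi_A$ is the projection onto the span of $X_A$, these facts give

$$R(e)=(I-\Pi_A)(X\beta+e)+\lambda(X_A^T)^+\operatorname{Sign}\Gamma_A(e).\tag{1.2}$$

## 2. ARBITRARY DESIGN, INCREASING RANK

We begin with the cross term. The difference $\mu-\nu$ is split into a part that is small in a $\chi^2$ sense and a second derivative. The derivative is then moved onto a smooth component shared by the two laws. Extracting a smooth component and integrating by parts is an idea from [3, 15]. Our component lives on many scales, which produces the correct dependence on dimension.

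### 2.1 Two Lemmas

**Lemma 2.1.1.** *Let $b\ge b_0$, and let $(P,Q)$ be $(\mu,\nu)$ or $(\mu_b,\nu_b)$. There are integrable functions $g,\kappa$, with $g$ vanishing off the support of $Q$ and $\kappa$ vanishing off $[-b,b]$, such that*

$$\int\varphi\,d(P-Q)=\int\varphi g+\int\varphi''\kappa$$

*for all bounded $\varphi\in C^2(\mathbb R)$, and*

$$\int g=0,\qquad\int\frac{g^2}q\le Cb^{-\alpha-2r},\qquad\int|\kappa|\le Cb^{2-\alpha-r},\qquad\int\frac{\kappa^2}q\le Cb^{4-\alpha-2r}.$$

*Moreover, the means of $\mu_b$ and $\nu_b$ differ by at most $Cb^{1-\alpha-r}$.*

*Proof.* Put $w_\mu=\mu[-b,b]$, $w_\nu=\nu[-b,b]$, $\sigma=\mu_b-\nu_b$ and $m=\int x\,d\sigma$. By (1.1), and because $\mu$ and $\nu$ are centered,

$$|w_\mu-w_\nu|\le Cb^{-\alpha-\rho},\qquad|m|\le Cb^{1-\alpha-\rho},\qquad|\sigma|\{|x|>y\}\le C(1+y)^{-\alpha-\rho}\quad(y\ge0).$$

Set $g(x)=3mx/(2b^3)$ on $[-b,b]$. Then $\int g=0$ and $|g|\le Cb^{-1-\alpha-\rho}$, which gives the bound on $\int g^2/q$.

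The measure $\sigma'=\sigma-g\,dx$ has zero mass and zero mean, and obeys the same tail bound as $\sigma$. Define

$$\kappa(y)=\int(x-y)_+\,d\sigma'(x)=\int(y-x)_+\,d\sigma'(x).$$

This vanishes off $[-b,b]$, and Taylor's formula gives $\int\varphi\,d\sigma'=\int\varphi''\kappa$. Using the first expression for $y\ge0$ and the second for $y<0$, we get

$$|\kappa(y)|\le C(1+|y|)^{1-\alpha-\rho}.$$

Both bounds on $\kappa$ follow, since $\rho\ne2-\alpha$ and $4-\alpha-2r>0$. This settles the conditioned pair.

For the other pair, write

$$\mu-\nu=w_\mu\sigma+(w_\mu-w_\nu)\nu_b+(f-q)\mathbf 1\{|x|>b\}\,dx.$$

The last two terms together have a density $g_1$ with $\int g_1=0$ and $\int g_1^2/q\le Cb^{-\alpha-2\rho}$. Use $w_\mu g+g_1$ and $w_\mu\kappa$. ∎

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with density $\psi(z)\propto(z-1)^4(2-z)^4$ on $[1,2]$.

**Lemma 2.1.2.** *Let $V$ be a $d\times m$ matrix with $\Sigma=VV^T$ invertible, and let $B$ be a symmetric $d\times d$ matrix. For smooth $F:\mathbb R^d\to[-1,1]$,*

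$$\big|E\langle B,\nabla^2F(V\zeta)\rangle\big|\le C\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_{HS}.$$

*Proof.* Put $M=V^T\Sigma^{-1}B\Sigma^{-1}V$. Then $VMV^T=B$ and $\|M\|_{HS}=\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_{HS}$. Two integrations by parts give

$$E\langle B,\nabla^2F(V\zeta)\rangle=E\sum_{i,j}M_{ij}\,\partial_{\zeta_i}\partial_{\zeta_j}[F(V\zeta)]=E\Big[F(V\zeta)\sum_{i,j}M_{ij}H_{ij}\Big],$$

where $H_{ii}=(\psi''/\psi)(\zeta_i)$ and $H_{ij}=(\psi'/\psi)(\zeta_i)\,(\psi'/\psi)(\zeta_j)$ for $i\ne j$. The variables $H_{ij}$, $i\le j$, are centered and orthogonal. Their variances are bounded, because $\int\psi'^2/\psi$ and $\int\psi''^2/\psi$ are finite. Apply Cauchy–Schwarz. ∎

### 2.2 Approximation of the Cross Term

We need the following consequence of Lieb's concavity theorem.

**Theorem 2.2.1** (Tropp [21, Lemma 3.4]). *For independent bounded random symmetric matrices $M_i$,*

$$E\operatorname{tr}\exp\Big(\sum_iM_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log Ee^{M_i}\Big).$$

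**Theorem 2.2.2.** *Suppose finitely many vectors $u_i\in\mathbb R^d$ and numbers $b_i\ge b_0$ satisfy*

$$\sum_ib_i^{2-\alpha}u_iu_i^T=I,\qquad b_i\|u_i\|\le2.\tag{2.1}$$

*Let each $(P_i,Q_i)$ be $(\mu,\nu)$ or $(\mu_{b_i},\nu_{b_i})$. Put $N=\sum_ib_i^{-\alpha}$ and $b_*=\min_i b_i$. Then the laws of $W=\sum_ie_iu_i$ under $e\sim\bigotimes P_i$ and $e\sim\bigotimes Q_i$ are within $C\sqrt N\,b_*^{-r}$ in total variation.*

*Proof.* Taking traces in (2.1) gives $d\le4N$.

*Step 1: a common component.* Take independent scales $a_i$, independent of $\zeta$, with density $c_0a^{-1-\alpha}$ on $[x_0,b_i/2]$ and the remaining mass at $0$. The measure

$$\omega_i=P\{a_i\zeta_i\in\cdot\,,\ a_i>0\}$$

is supported in $[x_0,b_i]$ and has density at most $Cc_0x^{-1-\alpha}$. By (1.1), we can choose the constant $c_0$ so that $\omega_i\le P_i/2$ and $\omega_i\le Q_i/2$. With $\epsilon_i=\omega_i(\mathbb R)\le1/2$, write

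$$P_i=\omega_i+(1-\epsilon_i)P_i',\qquad Q_i=\omega_i+(1-\epsilon_i)Q_i'.$$

Then $Q_i'\ge Q_i/2$. Generate $e_i$ as $a_i\zeta_i$ when $a_i>0$, and from $P_i'$ or $Q_i'$ otherwise. The scales have the same law in both models, so we may condition on them.

*Step 2: the amount of smoothing.* Let $\Sigma=\sum_ia_i^2u_iu_i^T$, and let $1\le z\le z_*:=(b_*/(4x_0))^2$. When $a_i\le b_i/(2\sqrt z)$, we have $za_i^2\|u_i\|^2\le1$. Also $b_i/(2\sqrt z)\ge2x_0$. Therefore

$$-\log Ee^{-za_i^2\|u_i\|^2}\ge\tfrac12z\|u_i\|^2E\big[a_i^2;\ a_i\le b_i/(2\sqrt z)\big]\ge cz^{\alpha/2}b_i^{2-\alpha}\|u_i\|^2.$$

Since $u_iu_i^T$ has rank at most one, this says

$$\log E\exp(-za_i^2u_iu_i^T)\preceq-cz^{\alpha/2}b_i^{2-\alpha}u_iu_i^T.$$

By Theorem 2.2.1 and (2.1), $E\operatorname{tr}e^{-z\Sigma}\le d\exp(-cz^{\alpha/2})$. Hence the expected number of eigenvalues of $\Sigma$ in $[0,1/z]$ is at most $3d\exp(-cz^{\alpha/2})$.

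Let $\mathcal G$ be the event that all eigenvalues exceed $1/z_*$. Then

$$P(\mathcal G^c)\le\min\big(1,3de^{-cb_*^\alpha}\big)\le C\sqrt d\,b_*^{-r},\tag{2.2}$$

$$E[\operatorname{tr}\Sigma^{-2};\mathcal G]\le d+\int_1^{z_*}6dz\,e^{-cz^{\alpha/2}}\,\mathrm dz\le Cd.\tag{2.3}$$

*Step 3: interpolation.* Fix scales in $\mathcal G$, and put $J=\{i:a_i=0\}$. For $i\in J$, give $e_i$ the law $(1-t)P_i'+tQ_i'$, and denote the resulting expectation by $E_t$.

For $0<t\le1$, this law dominates $(t/2)q\,dx$ on the support of $Q_i$. Take $g_i,\kappa_i$ from Lemma 2.1.1. Let $G_i,L_i$ be the densities of $g_i\,dx/(1-\epsilon_i)$ and $\kappa_i\,dx/(1-\epsilon_i)$ with respect to this law, evaluated at $e_i$. Then

$$E_tG_i=0,\quad E_tG_i^2\le\frac Ct\,b_i^{-\alpha-2r},\quad|E_tL_i|\le Cb_i^{2-\alpha-r},\quad E_tL_i^2\le\frac Ct\,b_i^{4-\alpha-2r}.$$

Let $F$ be smooth and compactly supported, with $|F|\le1$. Differentiate the product measure and apply Lemma 2.1.1 in each coordinate:

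$$-\frac{\mathrm d}{\mathrm dt}E_tF(W)=E_t\Big[F(W)\sum_{i\in J}G_i\Big]+E_t\langle B,\nabla^2F(W)\rangle,\qquad B=\sum_{i\in J}L_iu_iu_i^T.$$

By independence, the first term is at most $Ct^{-1/2}\sqrt N\,b_*^{-r}$ in absolute value.

For the second term, condition on $(e_i)_{i\in J}$. This fixes $B$, and $W$ becomes a translate of $V\zeta$, where $V$ has columns $a_iu_i$, $i\notin J$. So Lemma 2.1.2 applies. By (2.1),

$$\|E_tB\|_{op}\le Cb_*^{-r},\qquad(u_i^T\Sigma^{-1}u_i)^2\le4b_i^{-2}u_i^T\Sigma^{-2}u_i.$$

Separating mean and variance, and using (2.1) again,

$$\begin{aligned}
E_t\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_{HS}^2&\le\|E_tB\|_{op}^2\operatorname{tr}\Sigma^{-2}+\sum_{i\in J}E_tL_i^2\,(u_i^T\Sigma^{-1}u_i)^2\\
&\le Ct^{-1}b_*^{-2r}\operatorname{tr}\Sigma^{-2}.
\end{aligned}$$

Since $t^{-1/2}$ is integrable on $(0,1)$, the conditional total variation distance is at most

$$Cb_*^{-r}\big(\sqrt N+\sqrt{\operatorname{tr}\Sigma^{-2}}\big).$$

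Average over the scales, using (2.2), (2.3) and $d\le4N$. ∎

### 2.3 Application to the LASSO

Condition (2.1) can always be arranged by a change of basis.

**Theorem 2.3.1** (Lewis [14]; see also [10]). *Every $d$-dimensional subspace of $\mathbb R^n$ is the column space of an $n\times d$ matrix $U$ whose nonzero rows satisfy $\sum_i\|u_i\|^{\alpha-2}u_iu_i^T=I$.*

**Theorem 2.3.2.** *Assume (E). For every design of rank $d\ge1$ and maximal leverage $h$, every $\beta$ and every $\lambda>0$,*

$$D\le\mathrm{TV}(X^T\xi,X^T\eta)\le C\sqrt d\,h^{r/\alpha}.$$

*The same bound holds for the entire solution path indexed by $\lambda$.*

*Proof.* Choose $U$ for the column space of $X$, discard its zero rows, and put $b_i=1/\|u_i\|$. Then (2.1) holds, and taking traces gives $N=d$.

Also $I\succeq b_*^{2-\alpha}U^TU$. At an index with $b_i=b_*$,

$$h\ge u_i^T(U^TU)^{-1}u_i\ge b_*^{2-\alpha}\|u_i\|^2=b_*^{-\alpha}.$$

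If $b_*<b_0$, the asserted bound exceeds $1$ for a suitable $C$. Otherwise apply Theorem 2.2.2. The vector $X^Te$, and with it the solution path, is a function of $U^Te$. ∎

In particular, for fixed $p$ the approximation is uniform over any class of designs whose leverages tend to zero uniformly.

## 3. BOUNDED DESIGN, MANY REGRESSORS

When $p>n$, the rank may equal $n$, and Theorem 2.3.2 gives no information. The LASSO uses few columns, but their choice depends on the errors. We show that the large errors already determine a short list of candidates. The small errors can then be compared on that list.

Assume the following, for an integer $k\ge1$ and a number $K$.

**(A1)** All entries of $X$ lie in $[-1,1]$.

**(A2)** $\|v\|_1^2\le K\|Xv\|^2/n$ for every $k$-sparse $v$.

These force $K\ge1$. For $\Delta>0$, define the set of nearly active regressors

$$T=\{j:|\Gamma_j(\eta)|\ge\lambda-\Delta\}.$$

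### 3.1 Redrawing the Small Errors

Put $\mathcal V=\{Xv:\|v\|_1\le\sqrt K,\ \|Xv\|^2\le n\}$. The first lemma is a variant of the estimate of Rudelson and Vershynin [17]. Like theirs, it uses Maurey's sampling argument.

**Lemma 3.1.1.** *Assume (A1) and $1\le K\le N\le n$. If $\pi_i\in[0,1]$ are independent and $E\pi_i\le N/n$, then*

$$E\sup_{w\in\mathcal V}\sum_i\pi_iw_i^2\le CN\ell^3.$$

*Proof.* Fix $1\le t\le\sqrt K$. Each $w\in\mathcal V$ is the mean of a random vector with values in $\{\pm\sqrt KX_j\}$. By Hoeffding's inequality, some average of $m=\lceil64K\ell/t^2\rceil$ such values is within $t/4$ of $w$ in every coordinate. There are at most $(2p)^m$ averages. Thus $\mathcal V$ contains a $t/2$-net $\mathcal N_t$ for the sup norm, with $\log|\mathcal N_t|\le CK\ell^2/t^2$.

A vector $w'\in\mathcal N_t$ has at most $4n/t^2$ coordinates exceeding $t/2$ in absolute value. So $S(w')=\sum_i\pi_i\mathbf 1\{|w_i'|>t/2\}$ satisfies $Ee^{S(w')}\le e^{8N/t^2}$. Consequently

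$$E\sup_{w\in\mathcal V}\sum_i\pi_i\mathbf 1\{|w_i|>t\}\le E\max_{w'\in\mathcal N_t}S(w')\le\log|\mathcal N_t|+\frac{8N}{t^2}\le\frac{CN\ell^2}{t^2}.$$

Finally $|w_i|\le\sqrt K$, so $w_i^2\le1+4\sum_tt^2\mathbf 1\{|w_i|>t\}$, where $t$ runs over the powers of two in $[1,\sqrt K]$. There are at most $C\ell$ of these. ∎

Let $b=(n/N)^{1/\alpha}$ and $O=\{i:|\eta_i|>b\}$. Form $\eta'$ from $\eta$ by keeping the coordinates in $O$ and redrawing the others independently from $\nu_b$. The next proof uses the Gaussian rotation of Maurey and Pisier [16], stopped before the active set can leave $T$.

**Lemma 3.1.2.** *Assume (A1), (A2), $N\ge K$ and $b\ge b_0$. Then*

$$P\big\{|T|\le k,\ \|\Gamma(\eta')-\Gamma(\eta)\|_\infty\ge\Delta/2\big\}\le Cb\sqrt N\,\ell^{5/2}/\Delta.$$

*Proof.* Let $\Phi$ be the standard normal distribution function, and let $\Psi$ be the increasing $C^1$ map carrying that law to $\nu_b$. If $x=\Psi(z)$ and $v=\min(\Phi(z),1-\Phi(z))$, then

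$$v\le C(1+|x|)^{-\alpha},\qquad\Phi'(z)\le Cv\sqrt{1+\log(1/v)}.$$

The last expression is increasing in $v\in(0,1]$. Since $\Psi'(z)\le\Phi'(z)/q(x)$ and $|x|\le b\le n$, (1.1) gives

$$\Psi'(z)^2\le C\ell\,(1+x^2).\tag{3.1}$$

Take independent standard Gaussian vectors $\gamma,\gamma'$, independent of $(O,\eta_O)$, and put $\gamma^t=\gamma\cos t+\gamma'\sin t$. Define $e_i^t=\eta_i$ for $i\in O$, and $e_i^t=\Psi(\gamma_i^t)$ otherwise. Each $e^t$ has the law of $\eta$, and we may identify $(e^0,e^{\pi/2})$ with $(\eta,\eta')$. The derivative $\dot\gamma^t$ is standard Gaussian and independent of $(O,\eta_O,\gamma^t)$.

The path $t\mapsto\Gamma(e^t)$ is Lipschitz. Formula (1.2) involves finitely many affine maps, and Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence, for almost every $t$, the derivative of the path is

$$Y^t:=X^T(I-\Pi_{A(e^t)})\dot e^t.$$

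If $|A(e^t)|\le k$, both $X_j$ and $\Pi_{A(e^t)}X_j$ belong to $\mathcal V$, by (A1) and (A2). Given $(O,\eta_O,\gamma^t)$, each $Y_j^t$ is then a centered Gaussian variable. By (3.1), its variance is at most

$$C\ell b^2\sup_{w\in\mathcal V}\sum_i\pi_iw_i^2,\qquad\pi_i=c\,b^{-2}\big(1+(e_i^t)^2\big)\mathbf 1\{|e_i^t|\le b\}.$$

For small $c$, the $\pi_i$ lie in $[0,1]$. Unconditionally they are independent, with means at most $b^{-\alpha}=N/n$. The Gaussian maximal inequality and Lemma 3.1.1 yield

$$E\big[\|Y^t\|_\infty;\ |A(e^t)|\le k\big]\le Cb\sqrt N\,\ell^{5/2}.$$

On the event in the statement, there is a first time at which $\|\Gamma(e^t)-\Gamma(e^0)\|_\infty=\Delta/2$. Until then $A(e^t)\subset T$, so

$$\int_0^{\pi/2}\|Y^t\|_\infty\mathbf 1\{|A(e^t)|\le k\}\,dt\ge\Delta/2.$$

Markov's inequality completes the proof. ∎

### 3.2 A Bound for Every Tuning Constant

**Theorem 3.2.1.** *Assume (E), (A1) and (A2). Let $\beta\in\mathbb R^p$, $\lambda>0$, $\delta>0$ and $N\ge K$ be arbitrary, and define $T$ with $\Delta=\delta n^{1/\alpha}$. Then*

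$$D\le P\{|T|>k\}+C\left[\sqrt N\Big(\frac Nn\Big)^{r/\alpha}+\frac{\ell^3N}{n}+\frac{\ell^3}{\delta N^{1/\alpha-1/2}}\right].$$

*Proof.* Keep the notation $b$, $O$, $\eta'$. The first term in brackets is $\sqrt Nb^{-r}$. We may assume that it is at most $1$ and that $b\ge b_0$, since otherwise the bound is trivial.

*Step 1: the large errors.* By (1.1), the $\chi^2$ divergence of $\xi_i\mathbf 1\{|\xi_i|>b\}$ from $\eta_i\mathbf 1\{|\eta_i|>b\}$ is at most $Cb^{-\alpha-2r}$. It dominates the squared Hellinger distance, which is subadditive over products.

Form $\xi'$ from $\eta$ by keeping the coordinates in $O$ and redrawing the others from $\mu_b$. Given their large coordinates, $\xi$ and $\xi'$ have the same conditional law. Thus

$$\mathrm{TV}(\xi,\xi')\le C\sqrt{nb^{-\alpha-2r}}=C\sqrt Nb^{-r}.$$

Since $\eta'$ has the law of $\eta$, it remains to couple $\hat\beta(\xi')$ with $\hat\beta(\eta')$.

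*Step 2: the columns in $T$.* Let

$$\mathcal D=\Big\{\sup_{w\in\mathcal V}\sum_{i\in O}w_i^2\le n/2\Big\}.$$

Lemma 3.1.1 with $\pi_i=c\mathbf 1\{i\in O\}$ gives $P(\mathcal D^c)\le C\ell^3N/n$.

Condition on $\eta$, and suppose that $\mathcal D$ holds and $1\le|T|\le k$. By (A2), $X_T$ is injective. If $v$ is supported in $T$ and $\|Xv\|^2=n$, then $Xv\in\mathcal V$, and

$$(Xv)_i^2\le K\le\frac{2K}n\sum_{l\notin O}(Xv)_l^2.$$

So the submatrix with rows outside $O$ and columns in $T$ has leverages at most $2K/n\le2b^{-\alpha}$. Let $\bar u_i$ be the rows of an orthonormal basis of its column space. Then $u_i=b^{\alpha/2-1}\bar u_i$ and $b_i=b$ satisfy (2.1), with $\sum_{i\notin O}b_i^{-\alpha}\le N$.

By Theorem 2.2.2, we can couple $\xi'$ and $\eta'$, preserving their conditional laws, so that

$$X_T^T\xi'=X_T^T\eta'\tag{3.2}$$

fails with conditional probability at most $C\sqrt Nb^{-r}$. For the other values of $\eta$, use the independent coupling. When $T$ is empty, (3.2) is automatic.

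*Step 3: the other columns.* The redrawn coordinates are bounded by $b$ and have variances at most $Cb^{2-\alpha}$. Center $\xi'$ and $\eta'$ at their conditional means and apply Bernstein's inequality to each separately. With the last assertion of Lemma 2.1.1, this gives

$$E\|X^T(\xi'-\eta')\|_\infty\le C\big(nb^{1-\alpha-r}+\sqrt{nb^{2-\alpha}\ell}+b\ell\big)\le Cb\sqrt N\,\ell.$$

Note that $b\sqrt N/\Delta=\delta^{-1}N^{1/2-1/\alpha}$. Combine this estimate with Lemma 3.1.2 and Step 2. Outside an event whose probability obeys the asserted bound, we have $|T|\le k$, (3.2), and

$$\|\Gamma(\eta')-\Gamma(\eta)\|_\infty<\Delta/2,\qquad\|X^T(\xi'-\eta')\|_\infty<\Delta/2.$$

In that case $\hat\beta(\eta')$ is supported in $T$. The vector

$$X^T\big(X\beta+\xi'-X\hat\beta(\eta')\big)=\Gamma(\eta')+X^T(\xi'-\eta')$$

equals $\Gamma(\eta')$ on $T$, and its other coordinates are smaller than $\lambda$ in absolute value. Thus $\hat\beta(\eta')$ also solves the problem with errors $\xi'$. Every solution of that problem has the same fit and is supported in $T$. Since $X_T$ is injective, $\hat\beta(\xi')=\hat\beta(\eta')$. ∎

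### 3.3 The Sparse LASSO

Now let $X,\beta,\lambda,p$ and $s\ge1$ depend on $n$, with $\beta$ at most $s$-sparse. Fix constants $0<\phi\le\Lambda$, $\delta>0$ and $0<\tau<\theta(2-\alpha)/(6\alpha)$. The following conditions need only hold for large $n$.

**(A3)** With $k=\lceil300s\Lambda/\phi\rceil$, we have $\|Xu\|^2\ge\phi n\|u\|^2$ whenever $\|u\|_1\le\sqrt k\|u\|$, and $\|Xu\|^2\le\Lambda n\|u\|^2$ whenever $u$ is $k$-sparse.

**(A4)** $\lambda\ge4\delta n^{1/\alpha}$, and

$$P\Big\{\sum_j\big(|X_j^T\eta|-\lambda/2\big)_+^2>s\lambda^2\Big\}\to0.$$

**(A5)** $\log p\le n^\tau$.

Condition (A3) is a restricted eigenvalue condition of the kind used in [5, 6]. The form of (A4) comes from Sun and Zhang [19].

Condition (A4) holds in the regime of [1, Theorem 4.2.1], where the cross term is $O_P(1)$ in sup norm and $\lambda/n^{1/\alpha}\to\infty$. Under (A1) and (A5), it also holds whenever

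$$\lambda\big/\big(n^{1/\alpha}(\log2p)^{1-1/\alpha}\big)\to\infty.\tag{3.3}$$

To see this, cut the $\eta_i$ at $(n/\log2p)^{1/\alpha}$ and center both parts. Bernstein's inequality for the small part and the triangle inequality for the large part give $E\|X^T\eta\|_\infty\le Cn^{1/\alpha}(\log2p)^{1-1/\alpha}$.

**Theorem 3.3.1.** *Assume (E), (A1) and (A3)–(A5). If*

$$s=o(n^\theta),\qquad\theta=\frac{2r}{\alpha+2r},$$

*then*

$$\sup_{B\subset\mathbb R^p\ \mathrm{Borel}}\Big|P\{\hat\beta(\xi)\in B\}-P\{\hat\beta(\eta)\in B\}\Big|\to0.$$

*Moreover, $\|\hat\beta(\xi)-\beta\|_1\le18s\lambda/(\phi n)$ with probability tending to one.*

*Proof.* By (A4), with probability tending to one we can write $X^T\eta=z'+z''$, where $\|z'\|_\infty\le\lambda/2$ and $\|z''\|\le\lambda\sqrt s$. Work on this event, and put $u=\hat\beta(\eta)-\beta$. The optimality conditions give

$$\langle\Gamma(\eta),u\rangle\ge\lambda\big(\|\hat\beta(\eta)\|_1-\|\beta\|_1\big)\ge\lambda\big(\|u\|_1-2\sqrt s\|u\|\big).$$

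Since $\Gamma(\eta)=z'+z''-X^TXu$, we obtain the basic inequality

$$\|Xu\|^2+\tfrac\lambda2\|u\|_1\le3\lambda\sqrt s\,\|u\|.$$

Hence $\|u\|_1\le6\sqrt s\|u\|$, and (A3) yields

$$\|Xu\|\le3\lambda\sqrt{s/(\phi n)},\qquad\|u\|_1\le18s\lambda/(\phi n).\tag{3.4}$$

Take $\Delta=\delta n^{1/\alpha}\le\lambda/4$. Each $j\in T$ then satisfies $|z_j''-X_j^TXu|\ge\lambda/4$. If $T$ contained $k$ indices, we would have

$$\sqrt k\,\lambda/4\le\lambda\sqrt s+\sqrt{\Lambda n}\,\|Xu\|\le4\lambda\sqrt{s\Lambda/\phi},$$

contrary to the choice of $k$. Therefore $P\{|T|>k\}\to0$.

Condition (A2) holds with $K=k/\phi=o(n^\theta)$. Apply Theorem 3.2.1 with $N=\max(K,n^\theta/\log n)$, noting that $\ell=O(n^\tau)$. The first term in brackets equals $(N/n^\theta)^{1/2+r/\alpha}$ and tends to zero. The third tends to zero because $3\tau<\theta(1/\alpha-1/2)$. The second tends to zero because $\theta<2/3$, so that $3\tau+\theta<3\theta/2<1$.

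Thus $D\to0$, and the second bound in (3.4) transfers from $\eta$ to $\xi$. ∎

## 4. SHARPNESS OF THE THRESHOLD

A converse must exclude errors that are unusually close to stable, such as $\mu=\nu$. We assume the following.

**(E′)** $|\hat\mu(t)-\hat\nu(t)|\asymp t^{\alpha+r}$ as $t\downarrow0$.

The symmetric Pareto law of index $a\in(1,2)$ has characteristic function

$$1-a\int_1^\infty(1-\cos tx)x^{-1-a}\,dx=1-C_a|t|^a+\frac{a}{2(2-a)}t^2+O(t^4),\qquad C_a>0.$$

For $a=\alpha$ we have $\hat\nu(t)=\exp(-C_\alpha|t|^\alpha)$, so (E′) holds with $r=2-\alpha$. For $0<\rho<2-\alpha$, the equal mixture of the Pareto laws of indices $\alpha$ and $\alpha+\rho$ satisfies (E′) with $r=\rho$. Every admissible pair $(\alpha,r)$ therefore occurs.

### 4.1 An Orthogonal Design

**Theorem 4.1.1.** *Assume (E) and (E′). There is a constant $m_0$ with the following property. If $d$ is a power of two and $n\ge m_0d$, there is an $n\times d$ design satisfying (A1), with $\frac n2I\preceq X^TX\preceq nI$ and $h\le2d/n$, such that for every $\lambda>0$ some $\beta$ gives*

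$$D\ge c\min\big(1,\sqrt d\,(d/n)^{r/\alpha}\big).$$

*In particular, Theorem 2.3.2 is optimal up to a constant.*

*Proof.* Let $m=\lfloor n/d\rfloor$. Repeat each row of a $d\times d$ Hadamard matrix $m$ times, and fill the remaining rows with zeros. Then $X^TX=dmI$ and $h=1/m$. The vector $X^Te$ is an invertible linear function of the vector $S(e)$ of the $d$ block sums.

Take $\beta=M\mathbf 1$. The LASSO is soft thresholding here. As $M\to\infty$, under either error law,

$$dm\big(\hat\beta(e)-\beta\big)+\lambda\mathbf 1=X^Te$$

with probability tending to one. So it suffices to bound $\mathrm{TV}(S(\xi),S(\eta))$ from below.

Put $t=m^{-1/\alpha}$. Strict stability gives $\hat\nu(t)^m=\hat\nu(1)\ne0$. By (E′), $\hat\mu(t)=\hat\nu(t)(1+z)$ with $m|z|\asymp m^{-r/\alpha}$. For $m\ge m_0$ it follows that

$$|\hat\mu(t)^m-\hat\nu(t)^m|\ge cm^{-r/\alpha}.$$

Thus, for $F(x)=\cos tx$ or $F(x)=\sin tx$, the means of $F(S_1(\xi))$ and $F(S_1(\eta))$ differ by some $\varepsilon\ge cm^{-r/\alpha}$.

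For block $l$, toss a coin with success probability

$$\tfrac12+\tfrac14\big(F(S_l(e))-EF(S_1(\eta))\big).$$

The number of successes is $\mathrm{Bin}(d,1/2)$ under $\eta$ and $\mathrm{Bin}(d,1/2\pm\varepsilon/4)$ under $\xi$. By Stirling's formula, the derivative of $x\mapsto P\{\mathrm{Bin}(d,x)>d/2\}$ is at least $c\sqrt d$ for $|x-1/2|\le1/(4\sqrt d)$. The two binomial laws are therefore at distance at least $c\min(1,\varepsilon\sqrt d)$. ∎

### 4.2 The Exact Range

**Corollary 4.2.1.** *Assume (E) and (E′), let $\phi\le1/2$ and $\Lambda\ge1$, and let $s=s_n\ge1$. Then $D\to0$ for every sequence of $s$-sparse problems satisfying (A1) and (A3)–(A5) if and only if $s=o(n^\theta)$. For symmetric Pareto errors, this reads*

$$s=o\big(n^{(4-2\alpha)/(4-\alpha)}\big).$$

*Proof.* Sufficiency is Theorem 3.3.1.

For necessity, use Theorem 4.1.1 with $\lambda=n^{1/\alpha}\log n$, and with $p=d$ the largest power of two not exceeding $\min(s,n^\theta)$. Conditions (A1), (A3) and (A5) hold for large $n$, and (A4) follows from (3.3). Moreover,

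$$D\ge c\,(d/n^\theta)^{1/2+r/\alpha}.$$

The right side tends to zero only if $s=o(n^\theta)$. ∎

## 5. REGULARLY VARYING ERRORS, FIXED SPARSITY

Since $\theta\to0$ as $\rho\to0$, regular variation alone guarantees no polynomial range of $s$ in total variation. For fixed $s$, however, a weak approximation holds without any density or second-order condition. We record this simpler fact because it covers the centered errors of [1]. The proof uses the primal–dual construction of [22] around the noiseless solution, as in [12].

**Proposition 5.0.1.** *Let $\xi_i$ be i.i.d. and centered, with $b_n^{-1}\sum_{i\le n}\xi_i$ converging weakly to a centered $\alpha$-stable law $\nu$, where $1<\alpha<2$. Let $\eta_i$ be i.i.d. from $\nu$, and put $\tilde\eta=b_nn^{-1/\alpha}\eta$. Suppose that $s$ is fixed, (A1) and (A3) hold, $\lambda/b_n\to\infty$, and*

$$P\{\|X^Te\|_\infty>\lambda/2\}\to0\qquad\text{for }e=\xi\text{ and }e=\tilde\eta.$$

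*Then the Prokhorov distance in $\ell^1$ between the two laws of $(n/b_n)(\hat\beta(e)-\beta)$ tends to zero.*

*Proof.* Let $T_0=\{j:|\Gamma_j(0)|\ge\lambda/4\}$. Inequality (3.4) holds for zero noise, and the counting argument following it gives $|T_0|<k$.

Let $\tilde\beta(e)$ be the LASSO restricted to $T_0$, so that $\tilde\beta(0)=\hat\beta(0)$. Its optimality conditions and (A3) imply

$$\sqrt{\phi n}\,\|\tilde\beta(e)-\tilde\beta(e')\|\le\|X(\tilde\beta(e)-\tilde\beta(e'))\|\le\frac{\|X_{T_0}^T(e-e')\|}{\sqrt{\phi n}}.\tag{5.1}$$

We have $n\log\hat\mu(t/b_n)\to\log\hat\nu(t)$ locally uniformly. By (A1), the log characteristic functions of $X_{T_0}^T\xi/b_n$ and $X_{T_0}^T\tilde\eta/b_n$ therefore differ by $o(1)$. The dimensions are bounded and the second sequence is tight. Hence both are tight, and their Prokhorov distance tends to zero.

For either error vector, with probability tending to one, (5.1) with $e'=0$ gives

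$$\max_{j\notin T_0}\big|X_j^T\big(X\beta+e-X\tilde\beta(e)\big)\big|\le\frac\lambda4+\frac\lambda2+\frac{\|X_{T_0}^Te\|}{\sqrt\phi}<\lambda.$$

On this event $\hat\beta(e)=\tilde\beta(e)$. Finally, by (5.1), the map taking $X_{T_0}^Te/b_n$ to $(n/b_n)(\tilde\beta(e)-\beta)\in\ell^1$ is Lipschitz with constant $\sqrt k/\phi$. ∎

## 6. CONCLUSIONS

Section 2 bounded the distance between the LASSO and its stable counterpart for every design, in terms of rank and leverage. Section 3 treated bounded, well-conditioned designs with up to $\exp(n^\tau)$ regressors, where sparsity takes the place of rank. Under the conditions of Theorem 3.3.1, the probability of any event concerning the estimate, including its support and signs, may be computed from stable errors with a uniformly vanishing error. Section 4 showed that, under (E′), the range of sparsity cannot be enlarged.

These results have limits. Condition (E) is narrower than regular variation, and (A1) and (A3) ask more than the moment and compatibility conditions of [1], once those are normalized as in Remark 1.2.1. Our uniformity concerns the laws attached to individual designs, whereas [1, Theorem 3.4.4] concerns a process indexed by designs. The threshold is a worst-case statement about total variation, and weaker distances may permit larger $s$. We do not claim that the range of $\log p$ in (A5) is optimal.
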